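\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\ex}{ex}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pn}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bx}{\mathbf{x}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{How much can unlabeled data improve the learning rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Unlabeled data is widely expected to speed up learning when the marginal distribution is linked to the labels, and to be useless when nothing is assumed about the marginal. We show that for minimax rates both expectations fail. We study \emph{hereditary} assumptions, which remain true when the marginal is replaced by the empirical distribution of a sample. They include large-margin, manifold-support and multi-view agreement assumptions, for hypothesis classes of any VC dimension. If such an assumption concerns only the marginal and the Bayes classifier, a rate $\ell^{-a}$ with $a<1$ cannot be improved by any power of $\ell$. For general hereditary assumptions we determine the largest possible improvement: if the rate $\ell^{-c}$ is achievable with a known marginal, then $n$ examples of which $\ell$ are labeled achieve
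\[
\ell^{-c}+\min\bigl\{n^{-c/2},\,(\ell n)^{-c/(2+2c)}\bigr\}.
\]
For every $c\le1$ this bound is attained, for all $\ell$ and $n$, by a three-class problem in which \emph{every} marginal is admissible. In particular, the rate can change from $1/\sqrt{\ell}$ to $1/\ell$ without any assumption on the marginal. We also give a binary problem of VC dimension one in which every marginal is admissible and unlabeled data strictly improves the rate.
\end{abstract}

\section{Introduction}

This paper asks by how much unlabeled data can change the minimax rate of a classification problem. We use the criterion of \citet{gopfert2019}. The set of admissible distributions is fixed, the number of unlabeled examples is a fixed function of the number $\ell$ of labeled ones, and unlabeled data helps if semi-supervised learning (SSL) converges strictly faster than supervised learning (SL). G\"opfert et al.\ constructed problems where the rate changes from $1/\sqrt\ell$ to $1/\ell$, or to an exponential rate, by letting the marginal determine all or part of the labeling. They asked whether a rate change is possible when marginal and labeling are unrelated, whether natural assumptions can produce one, how much unlabeled data it takes, and what happens when the VC dimension is infinite.

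Two expectations guide much of the work on these questions. The first is that \emph{a link makes unlabeled data useful}. If the decision boundary avoids the data, or the data lie on a manifold along which the labels vary slowly, or two views of each example agree, then the marginal rules out hypotheses, and fewer labels should be needed. The second is that \emph{unlabeled data is useless when the marginal is unrestricted}. The classical distribution-free lower bounds already hold for learners that are told the marginal, and it is tempting to think that every distribution-free lower bound can be proved in this way.

The two settings have something in common. If a marginal avoids the decision boundary, lies on a manifold, or makes two views agree, then so does the empirical distribution of a sample drawn from it. The same is trivially true if nothing is required of the marginal. We call assumptions with this property \emph{hereditary}, and we show that this property alone limits what unlabeled data can do.

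Our first result concerns hereditary assumptions that link the marginal to the Bayes classifier. Whether the labels are noiseless, have Massart noise or have arbitrary noise, SL attains the same exponent as a learner that knows the marginal, for all exponents up to one. This extends to every compatibility notion in the sense of \citet{balcan2010}, at all but countably many values of the compatibility threshold.

Our second and main result concerns arbitrary hereditary assumptions, which may also restrict the noise. If $m$ labels and the marginal suffice for excess risk $\varepsilon$, then $O(m/\varepsilon)$ labels alone suffice for excess risk $O(\varepsilon)$. We prove a bound of this kind for every amount of unlabeled data, and we show that the whole trade-off is optimal up to constant factors. The problems attaining it have no link between marginal and labeling. With three classes they need no assumption on the marginal at all: for every $c\in(0,1]$, unlabeled data changes a distribution-free rate from $\ell^{-c/(1+c)}$ to $\ell^{-c}$.

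Our third result is a distribution-free rate change for binary labels and a hypothesis class of VC dimension one. It gives a positive answer to the first question of \citet{gopfert2019} in the setting in which it was asked.

\Cref{sec:definitions} defines hereditary assumptions and reviews earlier work. \Cref{sec:links} treats links to the Bayes classifier, and \cref{sec:law} proves the general upper bound. \Cref{sec:examples} contains the matching examples and the binary rate change. \Cref{sec:discussion} describes what remains open. The longer proofs are in the appendices.

\section{Rates and hereditary assumptions}\label{sec:definitions}

\subsection{Notation}

Let $\X$ be a feature space and $\Y$ a finite set of labels. We write a distribution on $\X\times\Y$ as a pair $(Q,\eta)$, where $Q$ is the marginal on $\X$ and $\eta_y(x)=\Pr(Y=y\mid X=x)$ is the \emph{labeling}. In binary problems $\Y=\{-1,+1\}$, and we describe the labeling by $\theta(x)=\E[Y\mid X=x]$. The cost of predicting $y$ at $x$, relative to the best prediction, is
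\[
\ex_\eta(x,y):=\max_{y'}\eta_{y'}(x)-\eta_y(x)\in[0,1].
\]
In a binary problem a wrong sign costs $|\theta(x)|$. The \emph{excess risk} of a classifier $g$ is $\E_{X\sim Q}\ex_\eta(X,g(X))$.

We assume throughout that the hypothesis class $\Hc$ contains a Bayes-optimal classifier for each admissible distribution. Excess risk over $\Hc$ is then the quantity just defined, and we drop $\Hc$ from the notation. This covers realizable learning, well-specified noise models and non-parametric classification. Algorithms may output classifiers outside $\Hc$ and may be randomized.\footnote{Predicting at each point the label that a randomized algorithm is most likely to predict makes it deterministic and multiplies its expected excess risk by at most $|\Y|$. We make the usual measurability assumptions without further comment. All our examples have countable feature spaces.} Logarithms are natural, $[N]=\{1,\dots,N\}$, and $C$ denotes a constant that may change from line to line. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$.

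\subsection{Supervised, semi-supervised and ideal rates}

\begin{definition}[Minimax risk]
For a set $\Pn$ of admissible distributions, $L(\ell,u,\Pn)$ is the infimum, over algorithms that receive $\ell$ labeled and $u$ unlabeled independent examples, of the supremum over $\Pn$ of the expected excess risk. We write $L(\ell,\infty,\Pn)$ if the algorithm receives $\ell$ labeled examples and the marginal $Q$ itself.
\end{definition}

The rate of $L(\ell,0,\Pn)$ is the \emph{supervised rate}, and the rate of $L(\ell,\infty,\Pn)$ is the \emph{ideal rate}. A learner that knows $Q$ can generate unlabeled data, so $L(\ell,\infty,\Pn)\le L(\ell,u,\Pn)\le L(\ell,0,\Pn)$. We always write $n=\ell+u$.

\begin{definition}[Unlabeled data helps; \citealp{gopfert2019}]\label{def:helps}
Unlabeled data \emph{helps} on $\Pn$ if there is a function $u:\N\to\N$ with $L(\ell,u(\ell),\Pn)/L(\ell,0,\Pn)\to0$.
\end{definition}

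We call $\Pn$ a \emph{product problem} if it consists of all pairs formed from a set of marginals and a set of labelings. It is \emph{distribution-free} if, in addition, every marginal on $\X$ is allowed.

\subsection{Assumptions that samples inherit}

For $\bx=(x_1,\dots,x_N)$, let $Q_\bx$ be the empirical distribution of $\bx$.

\begin{definition}[Hereditary assumptions and envelopes]\label{def:hereditary}
For two sets of distributions $\Pn$ and $\Pn'$, let
\[
\delta_N(\Pn,\Pn'):=\sup_{(Q,\eta)\in\Pn}\ \Pr_{\bx\sim Q^N}\bigl[(Q_\bx,\eta)\notin\Pn'\bigr].
\]
We call $\Pn$ \emph{hereditary} if $\delta_N(\Pn,\Pn)=0$ for all $N$. We call $\Pn'$ an \emph{envelope} of $\Pn$ if $\delta_N(\Pn,\Pn')$ decays exponentially in $N$.
\end{definition}

Only the marginal is replaced in this definition. The labeling, including its noise, stays the same. A hereditary set is its own envelope.

Every distribution-free problem is hereditary. So is every assumption stating that $Q(S)=1$ for some set $S$ such that $(S,\eta)$ belongs to a prescribed family. Assumptions of this form include the following:
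\begin{itemize}
\item the data lie at distance at least $\gamma$ from the decision boundary;
\item the data lie on an unknown manifold from a given family, and $\eta$ is smooth along it;
\item the data lie in well-separated clusters, on each of which the Bayes classifier is constant;
\item the target classifiers of two views agree on the data;
\item the Bayes label of a data point is invariant under given transformations.
\end{itemize}
Envelopes accommodate soft versions of these assumptions. By Hoeffding's inequality, a constraint $\E_Q\chi(X)\le\tau$ on a function $\chi$ with values in $[0,1]$ holds on the sample with any fixed threshold $\tau'>\tau$, except with exponentially small probability.

Lower bounds on the density, connectedness of the support, conditional independence of two views and parametric models for the marginal are in general not hereditary.

\subsection{Related work}

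\citet{bendavid2008} conjectured that, without assumptions on the labels, knowing the marginal saves at most a constant factor. \citet{dudley1994} and \citet{darnstadt2013} showed that for restricted families of marginals it can decide learnability. For realizable VC classes, \citet{darnstadt2013} and \citet{golovnev2019} gave upper and lower bounds on the saving. See \citet{mey2019} for a survey.

Positive results for SSL typically combine a link with a non-hereditary condition, such as a parametric mixture \citep{castelli1995}, conditional independence \citep{blum1998}, or a density bounded below on clusters or manifolds \citep{rigollet2007,singh2008,niyogi2013}. The bounds of \citet{balcan2010} depend on how many hypotheses are compatible with the particular marginal. They can be much better than the worst case, and they do not conflict with our minimax statements. \citet{lafferty2007} observed that in smooth regression a manifold assumption alone does not improve on the supervised rate.

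Closest to our upper bounds are arguments that run a learner on the empirical distribution of a sample. For noiseless labels this device appears in \citet{daniely2014}, and \citet{asilis2025} use it to show that knowing the marginal gives essentially no worst-case advantage in realizable learning. \citet{gollakota2023} and \citet{dughmi2026a,dughmi2026b} combine it with the birthday paradox, which costs a quadratic number of examples, in their study of testable and certifiable guarantees. \Cref{thm:links}(a) and \cref{thm:law}(a) adapt these arguments to hereditary assumptions. \Cref{thm:links}(b,c) adds standard entropy arguments, as in \citet{massart2006} and \citet{zhivotovskiy2018}. The quadratic cost turns out to be too pessimistic for all rates slower than $1/\ell$. Our sharp bound, \cref{thm:law}(b), enumerates the values of missing labels and selects among the resulting classifiers, an idea used by \citet{hopkins2022} for a different reduction.

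Our examples use two known ingredients. \citet{globerson2017} hid a target in an algebraic set that can be read off the marginal but not off a small sample, and collision statistics are standard in distribution testing \citep{paninski2008}. Knowledge of the marginal is also known to matter for estimators of quadratic functionals \citep{robins2008}. To our knowledge, no distribution-free classification problem on which unlabeled data helps was previously known.

\section{When Does a Link Fail to Help?}\label{sec:links}

\subsection{Learning on a pool}

A learner does not know $Q$, but it does know the empirical distribution of its examples together with the point it must classify. Under a hereditary assumption this is an admissible marginal. All our general upper bounds start from this observation.

A \emph{pool rule} of size $N$ has a random seed, which determines a set of positions $U\subseteq[N]$. The rule receives a pool $\bx\in\X^N$ and independent labels $Y_i\sim\eta(x_i)$ for $i\in U$, and it returns a classifier $g$. Its \emph{loss} on $(\bx,\eta)$ is
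\[
\E\Bigl[\frac1N\sum_{i\notin U}\ex_\eta(x_i,g(x_i))\Bigr].
\]
Since $\ex_\eta\ge0$, the loss is at most the expected excess risk of $g$ under $(Q_\bx,\eta)$.

\begin{lemma}\label{lem:pool}
Let $N=\ell+u+1$ and $\pi>0$. Suppose a pool rule satisfies $\E|U|\le(1-\pi)N$, and $|U|\le\ell$ whenever $U\ne[N]$. If its loss is at most $\varepsilon$ whenever $(Q_\bx,\eta)\in\Pn'$, then
\[
L(\ell,u,\Pn)\le\varepsilon/\pi+\delta_N(\Pn,\Pn').
\]
\end{lemma}

\begin{proof}
Draw the seed and an independent uniform position $I\in[N]$, conditioned on the event $I\notin U$. This event has probability at least $\pi$. To classify a point $x$, put it at position $I$, put labeled examples at the positions in $U$, and fill the other positions with the remaining sample points. Run the rule and predict $g(x)$.

If $x$ is drawn from $Q$, the pool has distribution $Q^N$ and is independent of the seed and of $I$. Given a pool with $(Q_\bx,\eta)\in\Pn'$, the expected cost of the prediction is the loss of the rule divided by $\Pr[I\notin U]$. For any other pool the cost is at most one.
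\end{proof}

\subsection{Links to the Bayes classifier}

The usual SSL assumptions say which classifiers are plausible under which marginals. Consider binary labels, and let $\A$ be any set of pairs $(Q,h)$ consisting of a marginal and a classifier. For $b\in[0,1]$ define
\[
\Pn_b(\A):=\{(Q,\theta):\text{ there is } h \text{ with } (Q,h)\in\A \text{ and } h(x)\theta(x)\ge b\text{ for all }x\}.
\]
Thus $b=1$ means noiseless labels, $0<b<1$ means Massart noise, and $b=0$ means arbitrary noise.

\begin{theorem}\label{thm:links}
Let $\Pn=\Pn_b(\A)$, $\Pn'=\Pn_b(\A')$ and $\delta=\delta_{\ell+1}(\Pn,\Pn')$.
\begin{enumerate}
\item[(a)] If $b=1$, then $L(\ell,0,\Pn)\le e\,L(\ell,\infty,\Pn')+\delta$.
\item[(b)] If $0<b<1$, there is a constant $C$ depending only on $b$ such that, for all $m\ge1$ and $\ell\ge Cm$,
\[
L(\ell,0,\Pn)\le C\,L(m,\infty,\Pn')+C/m+\delta.
\]
\item[(c)] If $b=0$ and $L(m,\infty,\Pn')=O(m^{-c})$ for some $c>0$, then $L(\ell,0,\Pn)\le O(\ell^{-c})+\delta$ when $c\ne1/2$, and $L(\ell,0,\Pn)\le O(\ell^{-1/2}\log\ell)+\delta$ when $c=1/2$.
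\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $N=\ell+1$ and draw $\ell$ positions independently and uniformly from $[N]$. Let $U$ be the set of these positions. As labels are noiseless, the labels in $U$ provide an independent sample of size $\ell$ from $(Q_\bx,\theta)$. Give this sample and $Q_\bx$ to an algorithm whose worst-case risk on $\Pn'$ is arbitrarily close to $L(\ell,\infty,\Pn')$. \Cref{lem:pool} applies with $\pi=(1-1/N)^{N-1}\ge1/e$.

Parts (b) and (c) are proved in \cref{app:links}. There we show that a fast ideal rate forces the classifiers compatible with $Q_\bx$ to have small packing numbers, so that empirical risk minimization over them succeeds.
\end{proof}

\Cref{thm:links} applies directly to hereditary links, with $\A'=\A$. To state a consequence for soft links, let $\Hc$ be any class and let $\chi:\Hc\times\X\to[0,1]$ measure incompatibility, following \citet{balcan2010}. Put
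\[
\A_\tau:=\{(Q,h):h\in\Hc,\ \E_Q\chi(h,X)\le\tau\}.
\]
Define the \emph{exponent} of a sequence of risks as the supremum of all $c\in[0,1]$ for which it is $O(\ell^{-c})$.

\begin{corollary}
For all $\Hc$, $\chi$ and $b\in[0,1]$, the supervised and ideal rates of $\Pn_b(\A_\tau)$ have the same exponent for $\tau=0$ and for all but countably many $\tau>0$.
\end{corollary}

\begin{proof}
Let $a(\tau)$ and $c(\tau)$ be the supervised and ideal exponents. For $\tau'>\tau$, the set $\Pn_b(\A_{\tau'})$ is an envelope of $\Pn_b(\A_\tau)$, so \cref{thm:links} gives $c(\tau')\le a(\tau)\le c(\tau)$. The function $c$ is non-increasing, hence continuous outside a countable set. For $\tau=0$ the assumption is hereditary.
\end{proof}

In these noise models, a polynomial improvement of a rate slower than $1/\ell$ therefore needs more than a margin, a manifold or agreement between views. It needs a condition, such as a lower bound on the density, that samples do not inherit.

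\section{The largest possible rate change}\label{sec:law}

Why should the proof of \cref{thm:links}(a) not work for every hereditary assumption? A sample from $Q_\bx$ contains some points twice. With noisy labels, the learner expects two independent labels at such a point, and we have only one. It would be natural to regard this as a technical nuisance. We will see that it is the source of a polynomial gap, whose size is given by
\begin{equation}\label{eq:phi}
\Phi_c(\ell,n):=\ell^{-c}+\min\bigl\{n^{-c/2},\,(\ell n)^{-c/(2+2c)}\bigr\}.
\end{equation}

\begin{theorem}\label{thm:law}
Let $\Pn$ and $\Pn'$ be arbitrary, and let $n=\ell+u$ and $\delta=\delta_{n+1}(\Pn,\Pn')$.
\begin{enumerate}
\item[(a)] If $1\le m\le\min\{\ell,\sqrt n\}$, then $L(\ell,u,\Pn)\le4L(m,\infty,\Pn')+\delta$.
\item[(b)] If $1\le m\le\ell/4$, then
\[
L(\ell,u,\Pn)\le2L(m,\infty,\Pn')+4m\sqrt{\frac{\log|\Y|}{\ell n}}+\delta.
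\]
\end{enumerate}
Consequently, if $\Pn$ has an envelope with ideal rate $O(\ell^{-c})$, then $L(\ell,u,\Pn)=O(\Phi_c(\ell,\ell+u))$, uniformly in $u$.
\end{theorem}

\begin{proof}
Fix $\varepsilon>L(m,\infty,\Pn')$ and an algorithm $B$ that, given the marginal and $m$ labeled examples, has expected excess risk at most $\varepsilon$ on $\Pn'$. Let $N=n+1$, and consider a pool with $(Q_\bx,\eta)\in\Pn'$. Draw $I_1,\dots,I_m$ independently and uniformly from $[N]$, and let $R$ be the number of draws that repeat an earlier one. Then
\[
\E R\le m^2/(2N).
\]

For (a), this gives $\Pr[R=0]\ge1/2$. The pool rule draws the positions conditioned on $R=0$ and runs $B$ on their labels, with marginal $Q_\bx$. Since excess risk is non-negative, the conditioning at most doubles its expectation, and the loss is at most $2\varepsilon$. As $|U|=m\le\sqrt{N-1}\le N/2$, \cref{lem:pool} applies with $\pi=1/2$.

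For (b), the rule uses the observed label at the first occurrence of each position. It runs $B$ once for every assignment of labels to the $R$ repeated draws, with marginal $Q_\bx$ and the same internal randomness. This gives a list $G$ of at most $|\Y|^R$ classifiers. For the analysis, draw fresh labels from $\eta$ for the repeats, and let $g^*\in G$ be the corresponding output. Then $g^*$ is distributed as the output of $B$ on $(Q_\bx,\eta)$, so its expected excess risk is at most $\varepsilon$.

Let $M=[N]\setminus\{I_1,\dots,I_m\}$. The rule draws $v=\lfloor\ell/4\rfloor\ge\ell/8$ positions from $M$ without replacement. It returns a classifier $\hat g\in G$ that minimizes the fraction $\hat r(g)$ of mistakes on their labels. Let $r(g)$ be the misclassification probability of $g$ at a uniformly random position in $M$.

Condition on $M$, $G$ and $g^*$. For a fixed $g$ we have $\E\hat r(g)=r(g)$ and
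\[
\E\exp\bigl(\lambda(r(g)-\hat r(g))\bigr)\le\exp\bigl(\lambda^2/(4v)\bigr)\qquad\text{for all }\lambda>0.
\]
Indeed, Hoeffding's lemma gives a factor $e^{\lambda^2/(8v)}$ for the labels given the positions. It gives another such factor for the positions, since sampling without replacement does not increase the moment generating function \citep[Theorem 4]{hoeffding1963}. The usual maximal inequality now yields
\[
\E\bigl[r(\hat g)-r(g^*)\bigr]\le\E\max_{g\in G}\bigl(r(g)-\hat r(g)\bigr)\le\sqrt{R\log|\Y|/v}.
\]
Differences of risks equal differences of excess risks, and every position outside $U$ lies in $M$. Removing the conditioning and using Jensen's inequality, the loss of the rule is at most
\[
\varepsilon+\sqrt{\frac{m^2\log|\Y|}{2Nv}}\le\varepsilon+2m\sqrt{\frac{\log|\Y|}{\ell n}}.
\]
As $|U|\le\ell/2$, \cref{lem:pool} applies with $\pi=1/2$.

For the last claim, take $m=\lfloor\min\{\ell,\sqrt n\}\rfloor$ in (a) and $m=\lfloor\min\{\ell/4,(\ell n)^{1/(2+2c)}\}\rfloor$ in (b), and use the better bound.
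\end{proof}

Taking $u=0$ in (b) shows that, under a hereditary assumption, unlabeled data saves at most a factor $O(1/\varepsilon)$ in the number of labels needed for excess risk $O(\varepsilon)$. In terms of rates, an ideal rate $\ell^{-c}$ implies the supervised rate
\[
O\bigl(\ell^{-c/(1+c)}\bigr)\quad\text{if }c\le1,\qquad\qquad O\bigl(\ell^{-c/2}\bigr)\quad\text{if }c\ge1.
\]
A supervised rate of $1/\sqrt\ell$ can therefore improve to $1/\ell$ at best. The change to an exponential rate found by \citet{gopfert2019} is impossible under a hereditary assumption.

\subsection{How many unlabeled examples replace the marginal?}

\citet{gopfert2019} warn that improvements proved with a known marginal need not carry over to finite samples. For hereditary assumptions they always do.

\begin{corollary}\label{cor:enough}
If $\Pn$ is hereditary, then $L(\ell,\ell^2,\Pn)\le4L(\ell,\infty,\Pn)$. If moreover its ideal rate is $\ell^{-c}$, this rate is attained with $u=\lceil\ell^{\min\{2,\,1+2c\}}\rceil$.
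\end{corollary}

\begin{proof}
The first claim is \cref{thm:law}(a) with $m=\ell$. For the second, note that $\Phi_c(\ell,n)=O(\ell^{-c})$ exactly when $n=\Omega(\ell^{\min\{2,\,1+2c\}})$.
\end{proof}

In the examples of \cref{thm:tight}, this much unlabeled data is also necessary.

\section{Rate changes without a link}\label{sec:examples}

We now show that \cref{thm:law} cannot be improved. The idea is to encode the Bayes classifier in the label noise, in such a way that there are two short routes to it. If the marginal is concentrated, points recur and their labels can be compared. If it is spread out, a learner who knows it can tell where to look. A supervised learner facing a spread-out marginal can use neither route.

\subsection{Hiding a bit in the noise}

For $k\ge1$, fix a finite field $\F_k$ with at least $100k^22^k$ elements, and let $\Z_k=\F_k^2$. For a polynomial $w$ over $\F_k$ of degree less than $k$, let $\Gamma_w\subseteq\Z_k$ be its graph. Distinct graphs share fewer than $k$ points.

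A \emph{pattern} is a function $\xi$ on $\Z_k$, or on a countable set containing $\Z_k$, of one of two types. The \emph{flat} pattern is $\xi=0$. The \emph{planted} pattern $\xi_w$ equals $+1$ on $\Gamma_w$ and $-1$ elsewhere. Let $Q_w$ be the equal mixture of the uniform distributions on $\Gamma_w$ and on $\Z_k$. The following two lemmas are proved in \cref{app:patterns}.

\begin{lemma}[Hiding]\label{lem:hide}
Let $w$ be uniformly random and, given $w$, let $Z_1,\dots,Z_j$ be independent draws from $Q_w$, where $j\le k$. The law of $(Z_i,\xi_w(Z_i))_{i\le j}$ is within total variation distance $2^{-k}/100$ of the law of independent uniform points with independent fair signs.
\end{lemma}

In our examples the label distribution at $z$ is an affine function of $\xi(z)$. A fair sign then produces the same labels as $\xi=0$. Thus $k$ examples can barely distinguish a random planted pattern under $Q_w$ from the flat pattern under the uniform marginal. With a known marginal, about $\sqrt k$ examples are enough, whatever that marginal is.

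\begin{lemma}[Testing]\label{lem:test}
There is a universal constant $C_0$ with the following property. Let $Q$ be any distribution on a countable set containing $\Z_k$. Suppose we observe a binomial or Poisson number, with mean $\mu$, of i.i.d.\ pairs $(Z,T)$ with $Z\sim Q$, $|T|\le7$ and $\E[T\mid Z]=\xi(Z)$. There is a test, depending only on $Q$ and $k$, that decides whether $\xi$ is flat or planted, and whose error probability for every pattern is at most $2\exp(-\mu/(C_0\sqrt k))$.
\end{lemma}

\subsection{Problems that attain the bound}

In the first example, the pattern determines the frequency of a third class that is never the best prediction.

\begin{example}[Three classes, all marginals]\label{ex:three}
Let $0<c\le1$ and $\Y=\{-1,0,+1\}$. The feature space is a disjoint union of \emph{blocks}, one for each pair of integers $D,k\ge1$. Block $(D,k)$ consists of $D$ \emph{cells}, each a copy of $\Z_k$, and has margin $\gamma=\frac14(D\sqrt k)^{-c}$. The labelings have the form
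\[
\eta_0=\frac{1+\xi}8,\qquad\eta_{\pm1}=(1-\eta_0)\,\frac{1\pm\theta}2.
\]
A labeling selects one block, and $\xi=\theta=0$ outside it. On each cell of the selected block, either $\xi$ is flat and $\theta=-\gamma$, or $\xi$ is planted and $\theta=+\gamma$. All combinations of these choices are allowed, and every marginal is admissible.
\end{example}

With two labels we store the pattern in a separate region, and we require only that this region is not too rare.

\begin{example}[Two classes, two hypotheses]\label{ex:two}
Let $c\ge1$ and $0<\tau<1$. The feature space consists of the disjoint union $\Z$ of all the $\Z_k$ and of further points $x_1,x_2,\dots$. A labeling selects an integer $k$ and a pattern $\xi$ on $\Z$ that is either flat or planted in $\Z_k$. On $\Z$ it has $\theta=\frac12+\frac14\xi$. With $\gamma_k=\frac14k^{-c/2}$, it has $\theta(x_k)=-\gamma_k$ if $\xi$ is flat and $\theta(x_k)=+\gamma_k$ if $\xi$ is planted. For $j\ne k$ it has $\theta(x_j)=0$. The admissible marginals are all those with $Q(\Z)\ge\tau$.
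\end{example}

Both are product problems. \Cref{ex:three} is hereditary, and \cref{ex:two} has as an envelope the same problem with any smaller $\tau$. In \cref{ex:two}, one of the two classifiers that are $+1$ on $\Z$ and constant elsewhere is always Bayes-optimal.

\begin{theorem}\label{thm:tight}
In \cref{ex:three} for $0<c\le1$, and in \cref{ex:two} for $c\ge1$,
\[
L(\ell,u,\Pn)\asymp\Phi_c(\ell,\ell+u)\qquad\text{uniformly over }\ell\ge1\text{ and }u\ge0.
\]
In particular, for $c=1$ both examples satisfy $L(\ell,u,\Pn)\asymp1/\ell+1/\sqrt{\ell+u}$.
\end{theorem}

\begin{proof}
The details are in \cref{app:tight}. \Cref{lem:test} gives the ideal rate $O(\ell^{-c})$, for every $\tau$ in the case of \cref{ex:two}. The upper bound then follows from \cref{thm:law}. For the lower bound we choose $k$ so large that \cref{lem:hide} conceals the pattern from the whole sample, while the margin is too small to be detected directly.
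\end{proof}

No parameter of the marginal is assumed to be easy to estimate in these examples. The marginal is arbitrary, or nearly so, and it excludes no labeling.

\subsection{Two classes and all marginals}

The constraint $Q(\Z)\ge\tau$ in \cref{ex:two} keeps the marginal from avoiding the informative points. Can it be removed without adding a third class? It can, at the price of a smaller gain. We make the problem hard only when many candidate regions compete, and we let the competitors carry the information.

\begin{example}[Two classes, all marginals]\label{ex:free}
For each $k\ge10$, the feature space contains a block of $2^k$ cells numbered $1,\dots,2^k$, each a copy of $\Z_k$. A labeling selects a block $k$ and a cell $s$ in it. Outside the block, $\theta=0$. On cell $s$, $\theta=-\beta$ with $\beta=1/(4\sqrt k)$. On every other cell $t$ of the block, $\theta=\frac12+\frac14\xi$, where $\xi$ is flat if $t<s$ and is an arbitrary planted pattern if $t>s$. Every marginal is admissible.
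\end{example}

The classifiers that are negative on exactly one cell form a class of VC dimension one, and this class always contains a Bayes-optimal classifier.

\begin{theorem}\label{thm:free}
In \cref{ex:free},
\[
L(\ell,0,\Pn)=\Omega\Bigl(\frac{\sqrt{\log\ell}}{\ell}\Bigr)\qquad\text{and}\qquad L(\ell,\ell^2,\Pn)=O\Bigl(\frac1\ell\Bigr).
\]
Hence unlabeled data helps, in the sense of \cref{def:helps}, on a distribution-free binary problem of VC dimension one.
\end{theorem}

\begin{proof}
See \cref{app:free}. A supervised learner needs about $k$ labels per cell to single out one of $2^k$ cells. A learner that knows the marginal needs only about $\sqrt k$ labels from a cell to guess on which side of it the cell $s$ lies.
\end{proof}

\section{Discussion}\label{sec:discussion}

A link between marginal and labeling is neither sufficient nor necessary for unlabeled data to change the minimax rate. What limits the change is whether samples inherit the assumption. If they do, $\ell^2$ unlabeled examples are as good as the marginal, and \eqref{eq:phi} describes exactly the largest gain that is possible. These statements hold regardless of the VC dimension.

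Our examples are designed to attain the bound, and we do not propose them as models of real data. For natural assumptions the message is that of \cref{sec:links}: the non-hereditary side conditions in analyses of SSL deserve as much attention as the link itself.

Three questions remain open. We do not know whether a distribution-free \emph{binary} problem can have a polynomial rate change, since the gain in \cref{thm:free} is logarithmic and the binary case of \cref{thm:tight} restricts the marginal. We have shown that \cref{thm:law} is tight for $c<1$ only with three classes. Finally, our proofs use that the hypothesis class contains a Bayes-optimal classifier, and it would be interesting to find the corresponding trade-off without this assumption.

\begin{thebibliography}{99}

\bibitem[Asilis et~al.(2025)]{asilis2025}
Asilis, J., Devic, S., Dughmi, S., Sharan, V., and Teng, S.-H. (2025). Proper learnability and the role of unlabeled data. In \emph{ALT}.

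\bibitem[Balcan and Blum(2010)]{balcan2010}
Balcan, M.-F. and Blum, A. (2010). A discriminative model for semi-supervised learning. \emph{Journal of the ACM}, 57(3).

\bibitem[Ben-David et~al.(2008)]{bendavid2008}
Ben-David, S., Lu, T., and P\'al, D. (2008). Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In \emph{COLT}.

\bibitem[Blum and Mitchell(1998)]{blum1998}
Blum, A. and Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. In \emph{COLT}.

\bibitem[Castelli and Cover(1995)]{castelli1995}
Castelli, V. and Cover, T.~M. (1995). On the exponential value of labeled samples. \emph{Pattern Recognition Letters}, 16(1).

\bibitem[Daniely and Shalev-Shwartz(2014)]{daniely2014}
Daniely, A. and Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. In \emph{COLT}.

\bibitem[Darnst\"adt et~al.(2013)]{darnstadt2013}
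Darnst\"adt, M., Simon, H.~U., and Sz\"or\'enyi, B. (2013). Unlabeled data does provably help. In \emph{STACS}.

\bibitem[Dudley et~al.(1994)]{dudley1994}
Dudley, R.~M., Kulkarni, S.~R., Richardson, T., and Zeitouni, O. (1994). A metric entropy bound is not sufficient for learnability. \emph{IEEE Transactions on Information Theory}, 40(3).

\bibitem[Dughmi and Pour(2026a)]{dughmi2026a}
Dughmi, S. and Pour, A.~F. (2026a). Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346.

\bibitem[Dughmi and Pour(2026b)]{dughmi2026b}
Dughmi, S. and Pour, A.~F. (2026b). Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886.

\bibitem[Globerson et~al.(2017)]{globerson2017}
Globerson, A., Livni, R., and Shalev-Shwartz, S. (2017). Effective semisupervised learning on manifolds. In \emph{COLT}.

\bibitem[Gollakota et~al.(2023)]{gollakota2023}
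Gollakota, A., Klivans, A.~R., and Kothari, P.~K. (2023). A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In \emph{STOC}.

\bibitem[Golovnev et~al.(2019)]{golovnev2019}
Golovnev, A., P\'al, D., and Sz\"or\'enyi, B. (2019). The information-theoretic value of unlabeled data in semi-supervised learning. In \emph{ICML}.

\bibitem[G\"opfert et~al.(2019)]{gopfert2019}
G\"opfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I., and Urner, R. (2019). When can unlabeled data improve the learning rate? In \emph{COLT}. arXiv:1905.11866.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301).

\bibitem[Hopkins et~al.(2022)]{hopkins2022}
Hopkins, M., Kane, D.~M., Lovett, S., and Mahajan, G. (2022). Realizable learning is all you need. In \emph{COLT}.

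\bibitem[Lafferty and Wasserman(2007)]{lafferty2007}
Lafferty, J. and Wasserman, L. (2007). Statistical analysis of semi-supervised regression. In \emph{NIPS}.

\bibitem[Massart and N\'ed\'elec(2006)]{massart2006}
Massart, P. and N\'ed\'elec, \'E. (2006). Risk bounds for statistical learning. \emph{Annals of Statistics}, 34(5).

\bibitem[Mey and Loog(2019)]{mey2019}
Mey, A. and Loog, M. (2019). Improvability through semi-supervised learning: A survey of theoretical results. arXiv:1908.09574.

\bibitem[Niyogi(2013)]{niyogi2013}
Niyogi, P. (2013). Manifold regularization and semi-supervised learning: Some theoretical analyses. \emph{Journal of Machine Learning Research}, 14.

\bibitem[Paninski(2008)]{paninski2008}
Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory}, 54(10).

\bibitem[Rigollet(2007)]{rigollet2007}
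Rigollet, P. (2007). Generalization error bounds in semi-supervised classification under the cluster assumption. \emph{Journal of Machine Learning Research}, 8.

\bibitem[Robins et~al.(2008)]{robins2008}
Robins, J., Li, L., Tchetgen, E., and van~der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS.

\bibitem[Singh et~al.(2008)]{singh2008}
Singh, A., Nowak, R., and Zhu, X. (2008). Unlabeled data: Now it helps, now it doesn't. In \emph{NIPS}.

\bibitem[Zhivotovskiy and Hanneke(2018)]{zhivotovskiy2018}
Zhivotovskiy, N. and Hanneke, S. (2018). Localization of VC classes: Beyond local Rademacher complexities. \emph{Theoretical Computer Science}, 742.

\end{thebibliography}

\appendix

\section{Standard inequalities}

We use three standard facts.

\emph{Fano's inequality.} Let $W$ be uniform on a finite set $G$, and let the data have law $P_w$ given $W=w$. If $W$ can be recovered with probability $p$, then for every distribution $P_0$,
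\[
p\log|G|\le\max_w\kl(P_w,P_0)+\log2.
\]

\emph{Le Cam's inequality.} If the laws of the data under the two values of a fair sign have total variation distance $v$, every guess of the sign is wrong with probability at least $(1-v)/2$.

\emph{Biased signs.} For $0<\gamma\le1/4$, the divergence between signs with means $\gamma$ and $-\gamma$ is $\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac83\gamma^2$. By Pinsker's inequality, the total variation distance between $j$ independent signs of each kind is at most
\begin{equation}\label{eq:coins}
\sqrt{4j\gamma^2/3}.
\end{equation}
This is less than $0.29$ when $j\gamma^2\le1/16$.

\section{Proof of \texorpdfstring{\cref{thm:links}}{Theorem 1}}\label{app:links}

Let $N=\ell+1$ and fix a pool $\bx$. Identify classifiers with their vectors of values on the pool, and let $\rho(g,g')$ be the fraction of positions at which $g$ and $g'$ differ. Let $F\subseteq\{\pm1\}^N$ consist of all $h$ with $(Q_\bx,h)\in\A'$. The pool rule knows $F$. A set is \emph{$r$-separated} if its pairwise distances exceed $r$.

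\begin{lemma}\label{lem:packing}
Let $\beta\in(0,1)$ satisfy $\beta\ge b$, and suppose $L(m,\infty,\Pn')<\beta r/8$. If $G\subseteq F$ is $r$-separated and lies within distance $s$ of some $g_0$, then $|G|\le3e^{\kappa ms}$, where $\kappa=\frac43\beta\log\frac{1+\beta}{1-\beta}$.
\end{lemma}

\begin{proof}
For $h\in G$, the distribution $(Q_\bx,\beta h)$ belongs to $\Pn'$, and under it the excess risk of $g$ is $\beta\rho(g,h)$. By Markov's inequality, some algorithm with $m$ labels comes within distance $r/2$ of $h$ with probability at least $3/4$, for every $h\in G$. This identifies $h$. The divergence of the sample from one labeled according to $\beta g_0$ is at most $ms\beta\log\frac{1+\beta}{1-\beta}$. Fano's inequality gives the claim, since $2^{4/3}<3$.
\end{proof}

In both remaining parts, $U$ contains each position independently with probability $1/2$, so \cref{lem:pool} applies with $\pi=1/2$. Suppose $(Q_\bx,\theta)\in\Pn'$. Write $\theta_i=\theta(x_i)$, and take $h\in F$ with $h_i\theta_i\ge b$ for all $i$. Put $V_i=Y_i$ for $i\in U$ and $V_i=0$ otherwise. The $V_i$ are independent, and $\E V_i=\theta_i/2$.

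\subsection{Massart noise}

Let $r=8L(m,\infty,\Pn')/b+1/m$, and let $G$ be a maximal $r$-separated subset of $F$. The rule returns a maximizer $\hat g\in G$ of $\langle g,V\rangle$. Choose $g_0\in G$ with $\rho(g_0,h)\le r$.

If $\rho(g,g_0)=s\ge4r/b$, then $\langle g_0-g,V\rangle$ is a sum of $Ns$ independent terms in $[-2,2]$, with mean
\[
\sum_{i:\,g_i\ne g_{0,i}}g_{0,i}\theta_i\ge bNs-2Nr\ge bNs/2.
\]
By Hoeffding's inequality, $\Pr[\hat g=g]\le\exp(-Nb^2s/32)$.

Let $s_j=2^j\cdot4r/b$ for $j\ge0$, and assume $N\ge32(2\kappa+1)m/b^2$, where $\kappa$ is the constant of \cref{lem:packing} for $\beta=b$. Since $ms_j\ge2^j$, that lemma gives
\[
\Pr\bigl[s_j\le\rho(\hat g,g_0)<2s_j\bigr]\le3\exp\bigl(2\kappa ms_j-Nb^2s_j/32\bigr)\le3e^{-2^j}.
\]
Summing over $j$ gives $\E\rho(\hat g,g_0)\le Cr/b$. The loss of the rule is at most $\E\rho(\hat g,h)\le Cr/b$, which proves (b).

\subsection{Arbitrary noise}

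The rule returns a maximizer $\hat g\in F$ of $\langle g,V\rangle$.

First let $c\le1/2$, and let $M(r)$ be the largest size of an $r$-separated subset of $F$. For $r\le1$, apply \cref{lem:packing} with $\beta=1/2$, $s=2r$ and $m=\lceil Cr^{-1/c}\rceil$. As $F$ is covered by $M(2r)$ balls of radius $2r$, we obtain
\[
\log M(r)\le\log M(2r)+Cr^{1-1/c}.
\]
Since $M(r)=1$ for $r\ge1$, iterating gives $\log M(r)\le Cr^{1-1/c}$. The constants do not depend on the pool.

The excess risk of $\hat g$ under $(Q_\bx,\theta)$ is
\[
\frac1N\langle h-\hat g,\E V\rangle\le\frac1N\max_{g\in F}\langle g-h,V-\E V\rangle.
\]
Each increment $\langle g-g',V-\E V\rangle$ is sub-Gaussian with variance proxy $4N\rho(g,g')$, and is at most $4N\rho(g,g')$ in absolute value. Chaining along maximal separated sets at scales $t=r,2r,4r,\dots$ bounds the expectation of the right-hand side by
\[
Cr+C\sum_{t\le1}\sqrt{\frac{t\log M(t)}N}\le Cr+\frac C{\sqrt N}\sum_{t\le1}t^{1-1/(2c)}.
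\]
For $r=N^{-c}$ this is $O(N^{-c})$ if $c<1/2$, and $O(N^{-1/2}\log N)$ if $c=1/2$.

Now let $c>1/2$. Suppose $F$ contained two distinct vectors $h,h'$. Let $\theta'$ equal $h/(4\sqrt m)$ where $h\ne h'$, and zero elsewhere. Both $(Q_\bx,\theta')$ and $(Q_\bx,-\theta')$ belong to $\Pn'$. By \eqref{eq:coins} and Le Cam's inequality, $L(m,\infty,\Pn')\ge\rho(h,h')/(12\sqrt m)$ for all $m$, a contradiction. So $F=\{h\}$ and the loss is zero. This proves (c).

\section{Hiding and testing patterns}\label{app:patterns}

\begin{proof}[Proof of \cref{lem:hide}]
Generate $Z_i$ from a fair sign $\sigma_i$ and a uniform first coordinate $a_i$. The second coordinate is $w(a_i)$ if $\sigma_i=+1$, and an independent uniform element if $\sigma_i=-1$. The $a_i$ are distinct except with probability $\binom j2/|\F_k|$. When they are distinct, the values $w(a_i)$ are independent and uniform by polynomial interpolation. The second coordinates are then independent and uniform, whatever the signs are.

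Moreover, $\xi_w(Z_i)=\sigma_i$ unless an independently drawn second coordinate equals $w(a_i)$. This has probability at most $1/|\F_k|$ for each $i$. The total variation distance is therefore at most $\bigl(\binom j2+j\bigr)/|\F_k|\le k^2/|\F_k|\le2^{-k}/100$.
\end{proof}

\begin{proof}[Proof of \cref{lem:test}]
We first construct a partition with at most $k+4$ parts, depending only on $Q$ and $k$, such that every planted pattern satisfies
\begin{equation}\label{eq:energy}
\Lambda(\xi):=\sum_{\text{parts }A}Q(A)\,\bigl(\E_Q[\xi\mid A]\bigr)^2\ge\frac1{25}.
\end{equation}
Call a graph \emph{heavy} if $Q(\Gamma_w)>2/5$.

If there are three heavy graphs, then by inclusion--exclusion two of them intersect in a set of mass at least $1/15$. This set has fewer than $k$ points. Take its points as singleton parts and its complement as one more part. Planted patterns have $|\xi|=1$ everywhere, so $\Lambda(\xi)\ge1/15$.

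If there are at most two heavy graphs, take the partition they generate. For a heavy $\Gamma_w$, the pattern $\xi_w$ is constant on each part and $\Lambda(\xi_w)=1$. For any other graph, $\E_Q\xi_w\le-1/5$, and Jensen's inequality gives \eqref{eq:energy}.

For two observations, let $K((z,t),(z',t'))$ be $tt'/Q(A)$ if $z$ and $z'$ lie in the same part $A$, and zero otherwise. The mean of $K$ is $\Lambda(\xi)$, which is zero for the flat pattern. Its second moment is at most $7^4(k+4)$, and its conditional mean given one argument is at most $7$ in absolute value. The average of $K$ over all pairs among $j\ge2$ observations therefore has variance at most
\[
\frac{4\cdot49}j+\frac{2\cdot7^4(k+4)}{j(j-1)}.
\]
Take $j=\lceil C\sqrt k\rceil$ for a large universal $C$. By Chebyshev's inequality, comparing this average with $1/50$ gives a test with error probability at most $1/4$.

Given $J$ observations, take a majority vote over $\lfloor J/j\rfloor$ disjoint groups. It errs with probability at most $\exp(-\lfloor J/j\rfloor/8)\le2\exp(-J/(8j))$. Finally, a binomial or Poisson variable $J$ with mean $\mu$ satisfies $\E e^{-tJ}\le\exp(-\mu(1-e^{-t}))\le e^{-\mu t/2}$ for $0\le t\le1$.
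\end{proof}

\section{Proof of \texorpdfstring{\cref{thm:tight}}{Theorem 3}}\label{app:tight}

\subsection{Upper bounds}

By \cref{thm:law}, it suffices to bound the ideal rates.

In \cref{ex:three}, the statistic $T=8\cdot\mathbf 1[Y=0]-1$ satisfies $|T|\le7$ and $\E[T\mid X]=\xi(X)$. In each cell of positive mass, run the test of \cref{lem:test} with the conditional marginal of that cell. Predict $+1$ on the cell if the test reports a planted pattern, and $-1$ otherwise. These predictions cost nothing outside the selected block. If the selected block is $(D,k)$ and its cells have masses $q_1,\dots,q_D$, the expected excess risk is at most
\[
\gamma\sum_{t=1}^Dq_t\min\Bigl\{1,\,2e^{-\ell q_t/(C_0\sqrt k)}\Bigr\}
\le\gamma\min\Bigl\{1,\frac{2C_0D\sqrt k}\ell\Bigr\}
\le\gamma\Bigl(\frac{2C_0D\sqrt k}\ell\Bigr)^c=O(\ell^{-c}).
\]
The second inequality uses $c\le1$.

In \cref{ex:two}, use the examples in $\Z$ with $T=4Y-2$. For each $k$, predict at $x_k$ according to the test for patterns planted in $\Z_k$, and predict $+1$ on $\Z$. The expected excess risk is at most
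\[
\sup_{k\ge1}\ 2\gamma_k\exp\bigl(-\tau\ell/(C_0\sqrt k)\bigr)=O(\ell^{-c}),
\]
because $x^ce^{-x}$ is bounded for $x\ge0$. This holds for every $\tau>0$, and so also for an envelope.

\subsection{Lower bounds for \texorpdfstring{\cref{ex:three}}{Example 1}}

In the selected block, predicting the wrong sign costs $(1-\eta_0)\gamma\ge3\gamma/4$. Predicting $0$ costs at least $\frac38(1+\gamma)-\frac14\ge3\gamma/4$. It therefore suffices to bound from below the probability of a non-Bayes prediction at a fresh test point.

\emph{The term $\ell^{-c}$.} Select block $(2\ell,1)$ and use the uniform marginal on it. Give its cells independent fair signs, with a fixed planted pattern on the positive cells. With probability at least $1/2$, the cell of the test point contains no labeled example. Hence $L(\ell,\infty,\Pn)\ge3\gamma/16=\Omega(\ell^{-c})$.

\emph{The second term.} Select the block with
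\[
D=\bigl\lceil(\ell n^{-c})^{1/(1+c)}\bigr\rceil,\qquad k=\lceil10n/D\rceil.
\]
Since $D\le n$, we have $Dn\le D^2k\le11Dn$. Also $Dn\le2\max\{n,(\ell n)^{1/(1+c)}\}$. It follows that
\begin{equation}\label{eq:choice}
\gamma=\Omega\bigl(\min\{n^{-c/2},(\ell n)^{-c/(2+2c)}\}\bigr)
\qquad\text{and}\qquad
\frac{\ell\gamma^2}D\le\frac{\ell n^{-c}}{16D^{1+c}}\le\frac1{16}.
\end{equation}

Give each cell mass $1/D$ and an independent fair sign. A negative cell has the flat pattern and the uniform conditional marginal. A positive cell has the pattern $\xi_w$ and conditional marginal $Q_w$, for an independent uniformly random $w$.

Treat the test point as one more unlabeled example, and condition on the cells into which all $n+1$ points fall. The data outside the cell of the test point are then independent of that cell's sign and data. Let $J$ be the number of sample points in that cell and $J'$ the number of labeled ones. Then $\E J=n/D\le k/10$ and $\E J'=\ell/D$.

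Suppose $J+1\le k$. Under the positive sign, \cref{lem:hide} shows that the data of the cell, including the test point, are within total variation distance $1/100$ of data with uniform points and $\eta_0=1/8$. Such data differ from the data under the negative sign only in that their nonzero labels have mean $\gamma$ rather than $-\gamma$. By \eqref{eq:coins}, \eqref{eq:choice} and Jensen's inequality, the expected total variation distance between the two cases is at most
\[
\Pr[J\ge k]+\frac1{100}+\sqrt{\frac{4\ell\gamma^2}{3D}}\le0.1+0.01+0.29=0.4.
\]
By Le Cam's inequality, the prediction differs from the sign of the cell with probability at least $0.3$. Thus $L(\ell,u,\Pn)\ge0.3\cdot3\gamma/4$, and \eqref{eq:choice} completes the bound.

\subsection{Lower bounds for \texorpdfstring{\cref{ex:two}}{Example 2}}

For $c\ge1$ we have $\ell n\le n^{1+c}$, so $\Phi_c(\ell,n)=\ell^{-c}+n^{-c/2}$. In both constructions below, the marginal has mass $\tau$ on $\Z_k$ and mass $1-\tau$ on $x_k$, and the sign at $x_k$ is fair. We show that the laws of the sample under the two signs have total variation distance at most $1/2$. Le Cam's inequality then gives the lower bound $(1-\tau)\gamma_k/4$. In both cases $k\ge\ell$, so by \eqref{eq:coins} the labels at $x_k$ contribute at most $0.29$ to this distance.

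For the term $n^{-c/2}$, take $k=n$. Use the flat pattern with the uniform distribution on $\Z_k$ for the negative sign, and a random planted pattern with $Q_w$ for the positive sign. By \cref{lem:hide}, the data in $\Z_k$ contribute at most $1/100$.

For the term $\ell^{-c}$, take $k=10\ell^2$. Under both signs, spread the mass $\tau$ evenly over the same $k$ points of $\Z_k$, chosen with distinct first coordinates. By interpolation, every sign vector on these points is the restriction of a planted pattern. Under the positive sign choose this vector uniformly at random. Unless one of the $k$ points occurs twice in the labeled sample, the labels in $\Z_k$ have the same law as under the flat pattern. A repeat has probability at most $\ell^2/(2k)=1/20$.

\section{Proof of \texorpdfstring{\cref{thm:free}}{Theorem 4}}\label{app:free}

\subsection{Lower bound}

Let $k$ be the largest integer with $k2^k\le100\ell$. For large $\ell$ we have $k\ge10$ and $k\asymp\log\ell$. Give each cell of block $k$ mass $q=k/(100\ell)$, and put the remaining mass on a point outside the block. Choose $s$ uniformly at random. Cells $t\le s$ have the uniform conditional marginal. Each cell $t>s$ has an independent uniformly random planted pattern $\xi_w$ and conditional marginal $Q_w$.

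A classifier with excess risk below $\beta q/2$ determines $s$. To see this, let $f_t$ be the fraction of the points of cell $t$ that it labels $-1$. On each cell $t\ne s$ we have $\theta\ge1/4$, and the conditional marginal is at least half the uniform distribution. The excess risk is therefore at least
\[
\beta q(1-f_s)+\frac q8\sum_{t\ne s}f_t.
\]
If this is below $\beta q/2$, then $f_s>1/2$, while $f_t<4\beta<1/2$ for all $t\ne s$.

Each cell receives $k/100$ examples on average. The probability that some cell receives more than $k$ is at most $2^k(e/100)^k\le1/100$. Apply \cref{lem:hide} to each of the at most $2^k$ planted cells. Given $s$, the sample is then within total variation distance $1/50$ of a sample in which all cells are uniform and all cells other than $s$ are flat.

The latter sample has divergence at most $\ell q\log4$ from one in which cell $s$ also has $\theta=1/2$. By Fano's inequality, it allows $s$ to be recovered with probability at most $1/50+1/k$. Altogether, $s$ is recovered with probability less than $1/2$, and
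\[
L(\ell,0,\Pn)\ge\frac{\beta q}4=\frac{\sqrt k}{1600\,\ell}.
\]

\subsection{Upper bound}

The problem is hereditary, so by \cref{cor:enough} it suffices to prove $L(\ell,\infty,\Pn)=O(1/\ell)$.

We use two independent samples whose sizes are Poisson with mean $\ell/4$. Except with probability $e^{-\Omega(\ell)}$, both can be taken from the $\ell$ available examples. Observations in different cells are now independent. The algorithm treats each block separately. Only the selected block contributes to the excess risk, so we analyze that block.

Let $q_t$ be the mass of cell $t$, let $\mu_t=\ell q_t/4$, and let $C_1$ be a large universal constant. Call cell $t$ \emph{small} if $\mu_t<C_1\sqrt k$ and \emph{large} if $\mu_t\ge C_1k$. Let $t_1<\dots<t_M$ be the cells that are not small. If there are none, predict $+1$ on the whole block. Otherwise proceed as follows.
\begin{enumerate}
\item Using the first sample and $T=4Y-2$, run the test of \cref{lem:test} in each cell $t_j$. Put $V_j=+1$ if it reports a flat pattern and $V_j=-1$ otherwise. Let $\hat\jmath\in[M]$ maximize $S_j=V_1+\dots+V_j$.
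\item Declare as \emph{candidates} all large cells and all cells $t_j$ with $|j-\hat\jmath|\le k$.
\item Predict $-1$ on a candidate $t$ if the sum of its labels in the second sample is below $\mu_t/8$. Predict $+1$ on all other cells.
\end{enumerate}

\emph{Locating the negative cell.} For $C_1$ large enough, the tests in cells other than $s$ err independently, each with probability at most $1/4$. Suppose $s=t_{j^*}$. The increments $V_j$ have mean at least $1/2$ for $j<j^*$ and at most $-1/2$ for $j>j^*$. Hoeffding's inequality gives $\Pr[S_j\ge S_{j^*}]\le Ce^{-|j-j^*|/8}$, whatever the value of $V_{j^*}$. Summing over $|j-j^*|>k$, the cell $s$ fails to be a candidate with probability at most $Ce^{-k/8}$.

\emph{Checking a candidate.} The sum in step 3 has mean at least $\mu_t/4$ if $t\ne s$, and mean at most zero if $t=s$. It is a Poisson sum of signs, so its centered moment generating function is at most $e^{\mu_t\lambda^2}$ for $|\lambda|\le1$. The candidates depend only on the first sample. Hence a candidate $t$ is mislabeled with probability at most $e^{-\mu_t/256}$.

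\emph{False negatives.} Cell $s$ can be labeled $+1$ in three ways. If it is small, the cost is $\beta q_s\le C_1/\ell$. If it is neither small nor large, it may fail to be a candidate, at expected cost at most $Cq_se^{-k/8}\le Cke^{-k/8}/\ell\le C/\ell$. If it is a candidate, it may fail the check, at expected cost at most $q_se^{-\mu_s/256}\le C/\ell$.

\emph{False positives.} A candidate $t\ne s$ has expected cost at most $q_te^{-\mu_t/256}\le(C/\ell)e^{-\mu_t/512}$. No candidate is small, at most $2^k$ are large, and at most $2k+1$ are not large. Their total expected cost is at most
\[
\frac C\ell\Bigl(2^ke^{-C_1k/512}+(2k+1)e^{-C_1\sqrt k/512}\Bigr)\le\frac C\ell,
\]
provided $C_1\ge512\log2$.

None of the constants depends on $k$, the marginal or the labeling. Hence $L(\ell,\infty,\Pn)=O(1/\ell)$, which completes the proof.

\end{document}
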